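# COMPLEX GAUSSIAN CORRELATION INEQUALITIES, BALANCED PSEUDOCONVEX DOMAINS AND FRAILTY COPULAS

Claude

*Autonomous unpublished manuscript*

It is shown that a centered circular complex Gaussian vector avoids finitely many balanced pseudoconvex domains simultaneously with probability at least the product of the individual probabilities. The same holds for the event that it belongs to all of them. Equivalently, circular plurisubharmonic functions of such a vector are positively dependent in both orthant senses. The second inequality extends the Gaussian correlation inequality for circled sets from convexity to pseudoconvexity. The first concerns any number of sets, and its real analogue is false. Both inequalities persist for Gaussian scale mixtures, and they identify Archimedean copulas with completely monotone generators as sharp lower bounds for a class of frailty models without conditional independence. The proof combines an iteration of Bergman kernels with a dimension count for the kernels of random matrices of polynomials. Applications to homogeneous polynomials, spectral radii and coverings of the ball are given.

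**1. Introduction.** McNeil and Nešlehová [20] identified the Archimedean copulas

(1.1) $$C_\psi(u_1,\ldots,u_d)=\psi(\psi^{-1}(u_1)+\cdots+\psi^{-1}(u_d))$$

with the survival copulas of $\ell_1$-norm symmetric distributions, and used this description to study lower bounds on dependence. When $\psi$ is completely monotone, which is the case treated by Kimberling [18], the underlying distribution is a frailty model [19] and $C_\psi$ dominates the independence copula; see [20], Section 4.3.

These facts can be read in complex space. The squared moduli of a standard complex Gaussian vector $\mathbf G$ are independent exponential variables. An $\ell_1$-norm symmetric distribution is therefore the law of $(|Z_1|^2,\ldots,|Z_d|^2)$ for a unitarily invariant vector $\mathbf Z$, and the frailty models are the scale mixtures $\mathbf Z=\mathbf G/\sqrt W$. The lower bound then says that, for the coordinate cylinders $\Omega_i=\{z:|z_i|^2<x_i\}$,

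(1.2) $$P(\mathbf Z\notin\Omega_1,\ldots,\mathbf Z\notin\Omega_d)\ge\prod_{i=1}^dP(\mathbf Z\notin\Omega_i).$$

This paper asks how far (1.2) extends when the cylinders are replaced by other sets, in arbitrary relative position.

For real Gaussian vectors, Khatri [17] and Šidák [25] proved that the probability of lying *inside* several symmetric slabs is at least the product of the individual probabilities. Royen [24] extended this to all symmetric convex sets. Later proofs and strengthenings, such as [21, 22], also rest on convexity. Taking complements in Royen's theorem gives (1.2) for two symmetric convex sets. For three sets the real statement fails, even for slabs; see [26] and Example 2.2.

In complex space, the closest result is due to Barthe and Cordero-Erausquin [3]. Under growth conditions, they show that two plurisubharmonic functions of $\mathbf G$ have nonnegative covariance if one of them is circular. This covers increasing convex transforms of such functions, but it does not cover indicators of their level sets. The recent Gaussian and Wishart product inequalities [23, 29] likewise concern moments. Finally, Ball's complex plank theorem [1] and its polynomial version [12] produce a single point that avoids given sets.

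The main result below, Theorem 2.1, is that (1.2) holds for every centered circular Gaussian vector and any number of *balanced pseudoconvex domains*, together with its counterpart for the interiors. This class contains the open unit balls of all complex seminorms. It also contains nonconvex sets such as $\{|p|<1\}$, where $p$ is a homogeneous polynomial, and the set of matrices with spectral radius less than one. For $d\ge3$, inequality (1.2) appears to be new for general norms. For general pseudoconvex domains, both inequalities appear to be new already when $d=2$. Royen's theorem is not used. It is recovered for circled sets, though not for general real symmetric sets.

The proof has two parts. The first attaches to each domain a plurisubharmonic subsolution of a weighted Monge–Ampère equation of the type studied in [6]. This is a complex relative of Caffarelli's contraction theorem [8]. The construction is modeled on the entropic proof of that theorem in [11], with Berndtsson's theorem [7] in place of Prékopa's. Iterations of Bergman kernels appear in [10], and Berman [5] used Berndtsson's theorem to propagate positivity along them.

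The second part turns the subsolution into a system of linear equations for vector-valued polynomials, whose solutions carry almost no mass on the domain. Here a random matrix theorem of Haagerup and Thorbjørnsen [13] is needed. Counting the common solutions of $d$ such systems gives (1.2). The comparison of a dimension with a volume is in the spirit of the holomorphic Morse inequalities [4, 9].

Section 2 states the inequalities and shows by examples what limits them. Section 3 proves them from two propositions, which are established in Appendices A and B. Section 4 returns to frailty models and Archimedean copulas, and Section 5 lists some statistical and geometric consequences.

**2. Orthant inequalities in complex space.** Throughout, $|z|$ is the Euclidean norm on $\mathbb C^n$, $\langle w,z\rangle=\sum_jw_j\bar z_j$, and $dz$ is Lebesgue measure. For $N>0$, the probability measure $\gamma_N$ has density $(N/\pi)^ne^{-N|z|^2}$. We write $\gamma=\gamma_1$ and let $\mathbf G$ have law $\gamma$. A *centered circular Gaussian vector* is a vector of the form $A\mathbf G$, where $A$ is a complex matrix.

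A function $u$ is *circular* if $u(e^{it}z)=u(z)$ for all real $t$. It is *plurisubharmonic* (psh) if it is upper semicontinuous and subharmonic on every complex line; the value $-\infty$ is allowed. Basic facts on such functions are taken from [14, 15].

DEFINITION 2.1. A *gauge* is a psh function $h:\mathbb C^n\to[0,\infty)$ such that $h(\lambda z)=|\lambda|h(z)$ for all $\lambda\in\mathbb C$. A set $\Omega$ is *balanced* if $\lambda\Omega\subseteq\Omega$ whenever $|\lambda|\le1$.

The balanced pseudoconvex domains are exactly the sets $\{h<1\}$ with $h$ a gauge, and $\log h$ is then psh; see [2]. In particular, this class of domains is closed under finite intersections and under preimages by complex linear maps.

If $u$ is circular and psh, then $\lambda\mapsto u(\lambda z)$ is radial and subharmonic, hence nondecreasing in $|\lambda|$. Sublevel sets of psh functions on $\mathbb C^n$ are pseudoconvex. Thus $\{u<t\}$ is either empty or a balanced pseudoconvex domain.

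EXAMPLE 2.1. Every complex seminorm is a gauge. So is $|p|^{1/k}$, for a homogeneous polynomial $p$ of degree $k\ge1$. By a theorem of Vesentini [28], so is the spectral radius of a square matrix. Sums, maxima and weighted geometric means of finitely many gauges are gauges.

THEOREM 2.1. *Let $\mathbf Z$ be a centered circular Gaussian vector in $\mathbb C^n$ and let $\Omega_1,\ldots,\Omega_d$ be balanced pseudoconvex domains. Then*

(2.1) $$P\Big(\bigcap_{i=1}^d\{\mathbf Z\notin\Omega_i\}\Big)\ge\prod_{i=1}^dP(\mathbf Z\notin\Omega_i)$$

*and*

(2.2) $$P\Big(\bigcap_{i=1}^d\{\mathbf Z\in\Omega_i\}\Big)\ge\prod_{i=1}^dP(\mathbf Z\in\Omega_i).$$

The proof is given in Section 3. Both bounds are attained when the domains depend on independent groups of coordinates.

COROLLARY 2.1. *Let $\mathbf Z$ be as in Theorem 2.1 and let $u_1,\ldots,u_d$ be circular psh functions. If $f_1,\ldots,f_d:[-\infty,\infty)\to[0,\infty]$ are all nondecreasing or all nonincreasing, then*

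$$E\prod_{i=1}^df_i(u_i(\mathbf Z))\ge\prod_{i=1}^dEf_i(u_i(\mathbf Z)).$$

PROOF. Theorem 2.1 gives the claim when all the $f_i$ are indicators of sets $[t_i,\infty)$, or all are indicators of sets $[-\infty,t_i)$. Monotone limits give it for arbitrary upper half-lines and for arbitrary lower half-lines. Now write $f_i=\int_0^\infty\mathbf 1\{f_i>s\}\,ds$ and apply Tonelli's theorem. □

The next two examples show that the complex structure is needed, and that (2.1) is not a consequence of association.

EXAMPLE 2.2. Let $\mathbf X$ be a standard real Gaussian vector in the plane, and let $v_1,v_2,v_3$ be unit vectors at mutual angles $2\pi/3$. Then $\min_i|\langle\mathbf X,v_i\rangle|\le|\mathbf X|/2$. Hence the probability that all three moduli exceed $t$ is at most $e^{-2t^2}$. The product of the three marginal probabilities is $e^{-3t^2/2+o(t^2)}$, which is larger for large $t$.

EXAMPLE 2.3. In $\mathbb C^2$, put $\omega=e^{2\pi i/3}$ and

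$$A_t=\{z:|z_2+\omega^kz_1/2|^2\ge t\text{ for }k=0,1,2\},\qquad B_t=\{z:|z_1|^2\ge t/16\}.$$

For every $z$, one of the three squared moduli is at most $|z_2|^2-|z_1z_2|/2+|z_1|^2/4$. It follows that $|z|^2\ge t+|z_1||z|/2$ on $A_t$, and therefore $|z|^2\ge9t/8$ on $A_t\cap B_t$. Thus $\gamma(A_t\cap B_t)\le e^{-9t/8+o(t)}$.

On the other hand, $A_t$ contains $\{|z_1|\le1,|z_2|\ge\sqrt t+1/2\}$, so that $\gamma(A_t)\gamma(B_t)\ge e^{-17t/16+o(t)}$. For large $t$ the two events are negatively correlated. In particular, (2.1) cannot be proved by splitting off one event at a time.

**3. Potentials and polynomial equations.** For a smooth real function $b$, define the Hermitian matrix $H_b(z)$ and the number $\mathcal Eb(z)$ by

$$w^*H_b(z)w=\sum_{j,k}\frac{\partial^2b}{\partial z_j\,\partial\bar z_k}(z)w_j\bar w_k,\qquad\mathcal Eb(z)=\frac12\frac d{dt}b(tz)\Big|_{t=1},$$

and put

(3.1) $$\rho_b=\det(I+H_b)\,e^{-\mathcal Eb}.$$

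For instance, if $b=\alpha|z|^2$ with $\alpha>0$, then $\rho_b$ is the density of $\gamma_{1+\alpha}$ with respect to $\gamma$.

DEFINITION 3.1. A *potential* is a smooth circular function $b$ on $\mathbb C^n$ such that, for some $\epsilon>0$, one has $b(z)\ge\epsilon|z|^2$ and $H_b(z)\ge\epsilon I$ for all $z$.

Pseudoconvexity enters the argument only through the following result.

PROPOSITION 3.1. *Let $\Omega$ be a balanced pseudoconvex domain, let $K\subset\Omega$ be compact and let $p>\gamma(\Omega)$. Then there is a potential $b$ with $p\rho_b>1$ on $K$.*

PROOF. See Appendix A. □

The second ingredient requires some algebraic notation. It depends on an integer $N\ge2$, and we always write

$$q=1-1/N.$$

DEFINITION 3.2. A *graded space* is a nonzero finite-dimensional Hilbert space with an orthogonal decomposition $V=\bigoplus_{j\ge0}V_j$. Its *height* is the largest $j$ with $V_j\ne0$, and its *weight* is

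$$[V]=\sum_jq^{-j}\dim V_j.$$

A matrix polynomial $B(z):V\to V'$ between graded spaces is *graded* if its block from $V_j$ to $V'_k$ is homogeneous of degree $k-j$. The block is zero when $k<j$.

A tensor product of graded spaces is graded by adding the indices. Heights then add and weights multiply.

PROPOSITION 3.2. *Let $b$ be a potential, let $p\in(0,1)$ be rational, and let $K$ be a nonempty compact set on which $p\rho_b>1$. Fix $\varepsilon>0$. For every sufficiently large $N$ there is an integer $L$ with the following property. For each integer $D\ge0$ there exist graded spaces $V$ and $V'$, with $V$ of height less than $L$, and a graded matrix polynomial $B(z):V\to V'$ such that:*

(i) $[V']\le(p+\varepsilon)[V]$;

(ii) *every $V$-valued polynomial $\xi$ of degree at most $D$ with $B\xi\equiv0$ satisfies*

$$\int_K|\xi|^2\,d\gamma_N\le\varepsilon\int|\xi|^2\,d\gamma_N.$$

PROOF. See Appendix B. □

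By (i), the equation $B\xi\equiv0$ removes at most a fraction $p+\varepsilon$ of the polynomials, in a weighted sense. Its solutions can be multiplied by arbitrary scalar polynomials. This property allows several such equations to be imposed in turn.

THEOREM 3.1. *For $i=1,\ldots,d$, let $b_i$ be a potential, $p_i\in(0,1)$ a rational number and $K_i$ a nonempty compact set on which $p_i\rho_{b_i}>1$. Then*

$$\gamma\big(\mathbb C^n\setminus(K_1\cup\cdots\cup K_d)\big)\ge\prod_{i=1}^d(1-p_i).$$

PROOF. Let $\mathcal P$ denote the polynomials on $\mathbb C^n$ and $\mathcal P_k$ those homogeneous of degree $k$, with $\mathcal P_k=0$ for $k<0$. Note that $\sum_kq^k\dim\mathcal P_k=(1-q)^{-n}=N^n$.

Fix $\varepsilon>0$ with $d\varepsilon<1$ and $p_i+\varepsilon<1$ for all $i$. Choose $N$ so large that Proposition 3.2 applies to every $i$, and let $L_1,\ldots,L_d$ be the resulting integers. Choose an integer $\nu_0\ge0$ with

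(3.2) $$\sum_{k>\nu_0}q^k\dim\mathcal P_k\le\varepsilon N^n.$$

Apply the proposition with $D=\nu_0+L_1+\cdots+L_d$ to obtain $B_i(z):V^i\to V'^i$. Put $\mathbb V=V^1\otimes\cdots\otimes V^d$.

*Counting solutions.* For a graded space $V$ and $\nu\in\mathbb Z$, call $\bigoplus_j\mathcal P_{\nu+j}\otimes V_j$ the part of $\mathcal P\otimes V$ of *level* $\nu$. It is finite-dimensional. If a subspace $\mathcal M$ of $\mathcal P\otimes V$ is the direct sum of its parts $\mathcal M_\nu$ of the various levels, write

$$[\mathcal M]=\sum_\nu q^\nu\dim\mathcal M_\nu.$$

Then $[\mathcal P]=N^n$, and $[\mathcal M\otimes U]=[\mathcal M][U]$ for any graded space $U$. Multiplication by a graded matrix polynomial preserves levels.

Let $\mathcal M^0=\mathcal P$. Let $\mathcal M^i$ consist of the polynomials with values in $V^1\otimes\cdots\otimes V^i$ that are annihilated by $B_1,\ldots,B_i$, each acting on its own tensor factor. The space $\mathcal M^{i-1}$ is closed under multiplication by scalar polynomials. Hence $B_i$ maps $\mathcal M^{i-1}\otimes V^i$ into $\mathcal M^{i-1}\otimes V'^i$, and the kernel of this map is $\mathcal M^i$. The rank–nullity theorem, applied at each level, gives

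$$[\mathcal M^i]\ge[\mathcal M^{i-1}]\big([V^i]-[V'^i]\big)\ge(1-p_i-\varepsilon)[\mathcal M^{i-1}][V^i].$$

Write $\mathcal M=\mathcal M^d$. By (3.2), the levels above $\nu_0$ contribute at most $\varepsilon N^n[\mathbb V]$ to $[\mathcal P\otimes\mathbb V]$. Consequently,

(3.3) $$\sum_{\nu\le\nu_0}q^\nu\dim\mathcal M_\nu\ge N^n[\mathbb V]\Big\{\prod_{i=1}^d(1-p_i-\varepsilon)-\varepsilon\Big\}.$$

*Locating solutions.* Let $A$ be the complement of $K_1\cup\cdots\cup K_d$. If $\nu\le\nu_0$, every $\xi\in\mathcal M_\nu$ has degree at most $D$. Expand $\xi$ in an orthonormal basis of the tensor factors other than $V^i$. Each coefficient is a $V^i$-valued polynomial annihilated by $B_i$, so property (ii) applies to it. Summing over the coefficients and over $i$,

(3.4) $$\int_A|\xi|^2\,d\gamma_N\ge(1-d\varepsilon)\int|\xi|^2\,d\gamma_N.$$

The squared moduli of an orthonormal basis of $\mathcal P_k$ in $L^2(\gamma_N)$ add up to $(N|z|^2)^k/k!$. Take an orthonormal basis of $\mathcal M_\nu$ and extend it to one of the whole level-$\nu$ part of $\mathcal P\otimes\mathbb V$. Then (3.4) yields

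$$(1-d\varepsilon)\dim\mathcal M_\nu\le\sum_{j:\,\nu+j\ge0}\dim\mathbb V_j\int_A\frac{(N|z|^2)^{\nu+j}}{(\nu+j)!}\,d\gamma_N.$$

Multiply by $q^\nu$ and sum over $\nu\le\nu_0$. Since $qN=N-1$,

(3.5) $$(1-d\varepsilon)\sum_{\nu\le\nu_0}q^\nu\dim\mathcal M_\nu\le[\mathbb V]\int_Ae^{(N-1)|z|^2}\,d\gamma_N=N^n[\mathbb V]\,\gamma(A).$$

Comparing (3.3) with (3.5) and letting $\varepsilon\to0$ completes the proof. □

PROOF OF THEOREM 2.1. By taking preimages, we may assume that $\mathbf Z=\mathbf G$. For (2.1) we may also assume that $\gamma(\Omega_i)<1$ for every $i$. Choose rational numbers $p_i\in(\gamma(\Omega_i),1)$ and nonempty compact sets $K_i\subset\Omega_i$. Proposition 3.1 and Theorem 3.1 show that

$$\gamma\Big(\bigcap_{i=1}^dK_i^c\Big)\ge\prod_{i=1}^d(1-p_i).$$

Let the $K_i$ increase to the $\Omega_i$, and then let $p_i\downarrow\gamma(\Omega_i)$. This proves (2.1).

For two sets, (2.2) is equivalent to (2.1) by inclusion–exclusion. The general case of (2.2) follows by induction, because an intersection of finitely many balanced pseudoconvex domains is again such a domain. □

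**4. Lower bounds for frailty models.** Let $W>0$ be a random variable independent of $\mathbf G$, and let $\psi(x)=Ee^{-xW}$. The generators obtained in this way are exactly the completely monotone ones; see [20], Section 3.

4.1. *Scale mixtures.* The question raised in the Introduction can now be answered for every generator of this kind.

PROPOSITION 4.1. *Inequalities (2.1) and (2.2) hold for $\mathbf Z=\mathbf G/\sqrt W$ and any balanced pseudoconvex domains $\Omega_1,\ldots,\Omega_d$.*

PROOF. Put $g_i(w)=\gamma(\sqrt w\,\Omega_i)$. Conditioning on $W$ and using Theorem 2.1, the left-hand sides of (2.1) and (2.2) are at least $E\prod_i(1-g_i(W))$ and $E\prod_ig_i(W)$, respectively. Each $g_i$ is nondecreasing because $\Omega_i$ is balanced. Chebyshev's inequality for monotone functions of a single variable, applied repeatedly, gives the result. □

REMARK 4.1. Some restriction on the radial distribution is necessary. If $\mathbf Z$ is uniform on the unit sphere of $\mathbb C^d$, $d\ge2$, its squared moduli have the Archimedean survival copula with generator $(1-x)_+^{d-1}$. This is the lower bound of [20], Proposition 4.6, and it violates (1.2). Generators that are only $d$-monotone are not treated here.

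4.2. *Archimedean copulas as lower bounds.* In the usual frailty model, independent exponential variables are divided by $W$. We now let the exponential variables arise from arbitrary gauges of a common Gaussian vector.

Let $h_1,\ldots,h_d$ be gauges, none identically zero. Since $\log h_i$ is psh, $h_i>0$ almost everywhere. By homogeneity, $h_i(\mathbf G)$ then has a continuous survival function $\bar F_i$. Define

(4.1) $$Y_i=-\log\bar F_i(h_i(\mathbf G)),\qquad X_i=Y_i/W,\qquad i=1,\ldots,d.$$

Each $Y_i$ is standard exponential, and each $X_i$ has survival function $\psi$.

Following [16], write $C_1\prec_{\mathrm c}C_2$ if $C_1\le C_2$ pointwise and the survival functions of the two copulas are ordered in the same way.

PROPOSITION 4.2. *The survival copula $C$ of the vector $\mathbf X$ in (4.1) satisfies*

$$C_\psi\prec_{\mathrm c}C.$$

*Equality holds if the gauges depend on the projections onto mutually orthogonal complex subspaces.*

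PROOF. Each $Y_i$ is a nondecreasing function of $h_i(\mathbf G)$. Conditioning on $W$ and applying Corollary 2.1, we find for $\mathbf x\ge\mathbf 0$ that

$$P(\mathbf X>\mathbf x)\ge Ee^{-W\|\mathbf x\|_1}=\psi(\|\mathbf x\|_1),\qquad P(\mathbf X\le\mathbf x)\ge E\prod_{i=1}^d(1-e^{-Wx_i}).$$

The right-hand sides are the survival function and the distribution function of the ordinary frailty model. That model has the same margins as $\mathbf X$ and has survival copula $C_\psi$. In the orthogonal case the $Y_i$ are independent, and the two models coincide. □

In particular, Kendall's tau and Spearman's rho of any pair $(X_i,X_j)$ are at least those of the bivariate copula generated by $\psi$.

**5. Statistical and geometric implications.** Three uses of Theorem 2.1 are indicated below.

5.1. *Simultaneous inference.* Suppose that $d$ tests are based on gauges of the same centered circular Gaussian vector, and that test $i$ has level $\alpha_i$. If all the tests reject for large values, or all reject for small values, the probability of at least one rejection is at most $1-\prod_i(1-\alpha_i)$. Thus Šidák's correction is valid in either direction, whatever the covariance matrix. By Proposition 4.1, the same is true for scale mixtures.

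5.2. *Polynomials and random matrices.* Let $p_1,\ldots,p_d$ be nonzero homogeneous polynomials. For all $t_1,\ldots,t_d\ge0$,

$$P(|p_i(\mathbf G)|>t_i\text{ for all }i)\ge\prod_{i=1}^dP(|p_i(\mathbf G)|>t_i),$$

and likewise with $\le t_i$ in place of $>t_i$. This applies, for instance, to any collection of minors and permanents of a centered circular Gaussian matrix, overlapping or not. Corollary 2.1 also gives

$$E\prod_{i=1}^d|p_i(\mathbf G)|^{s_i}\ge\prod_{i=1}^dE|p_i(\mathbf G)|^{s_i}$$

whenever the exponents $s_i$ have a common sign. The case of positive exponents already follows from [3].

Similarly, if square matrices $M_1,\ldots,M_d$ are jointly centered circular Gaussian, their spectral radii are positively dependent in both orthant senses. No assumption on the covariances within or between the matrices is required.

5.3. *Coverings of the ball.* The *inradius* of a balanced domain is the radius of the largest open ball about the origin that it contains.

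PROPOSITION 5.1. *If balanced pseudoconvex domains with inradii $r_1,\ldots,r_d$ cover the open ball of radius $r$ about the origin, then $r_1^2+\cdots+r_d^2\ge r^2$.*

PROOF. We may assume that all $r_i$ are finite. Write $\Omega_i=\{h_i<1\}$, so that $\sup_{|z|=1}h_i=1/r_i$, and fix $s_i>r_i$. The set $\{h_i>1/s_i\}$ meets the unit sphere in a set of positive surface measure. Otherwise $h_i(z)\le|z|/s_i$ would hold almost everywhere, and hence everywhere by the sub-mean value inequality.

There are thus constants $c_i>0$ with $P(\mathbf G\notin t\Omega_i)\ge c_iP(|\mathbf G|\ge ts_i)$ for all $t>0$. By (2.1),

$$P(|\mathbf G|\ge tr)\ge\prod_{i=1}^dc_iP(|\mathbf G|\ge ts_i).$$

As $\log P(|\mathbf G|\ge t)\sim-t^2$ for $t\to\infty$, it follows that $r^2\le\sum_is_i^2$. Let $s_i\downarrow r_i$. □

Coordinate cylinders show that the bound is sharp. For cylinders in general position, Proposition 5.1 is Ball's theorem [1]. For polynomials it has the following form. Let $p_i$ be homogeneous of degree $k_i\ge1$ with maximum modulus one on the unit sphere, and let $t_i>0$ satisfy $\sum_it_i^2\le1$. Then some unit vector $z$ satisfies $|p_i(z)|\ge t_i^{k_i}$ for every $i$. Indeed, otherwise the open balanced sets $\{|p_i|<t_i^{k_i}\}$ would cover a ball of radius greater than one.

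## APPENDIX A: PROOF OF PROPOSITION 3.1

The following result is Theorem 1.1 of Berndtsson [7], specialized to the whole space. *If $\phi(y,w)$ is psh on $\mathbb C^n\times\mathbb C^n$, then*

$$y\mapsto\log\sup_F\frac{|F(0)|^2}{\int|F(w)|^2e^{-\phi(y,w)}\,dw}$$

*is psh or identically $-\infty$.* Here and below, such suprema are over the nonzero entire functions $F$ for which the integral is finite.

Let $\mathcal C$ be the class of circular psh functions $\chi$ such that $0\le\chi\le C(1+|z|^2)$ for some constant $C$. For $N\ge2$, $q=1-1/N$ and $\chi\in\mathcal C$, define

(A.1) $$T\chi(z)=\log\sup_F\frac{|F(0)|^2}{\int|F(w)|^2e^{-\chi(\sqrt q\,z+w)}\,d\gamma_N(w)}.$$

For a positive definite Hermitian matrix $\Gamma$, put

$$Q_\Gamma f(z)=Ef\big(\sqrt q\,z+N^{-1/2}\Gamma^{1/2}\mathbf G\big),\qquad\mathcal I(\Gamma)=\operatorname{tr}\Gamma-\log\det\Gamma-n.$$

The function $\mathcal I$ is convex and nonnegative, and $\mathcal I(I)=0$.

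LEMMA 1. *The operator $T$ maps $\mathcal C$ into itself, preserves order and satisfies $T0=0$. Moreover, for $\chi\in\mathcal C$ and every $\Gamma$,*

(A.2) $$T\chi\le Q_\Gamma\chi+\mathcal I(\Gamma)$$

*and*

(A.3) $$\int e^{T\chi-\chi}\,d\gamma=1.$$

PROOF. Monotonicity, circularity and $T0=0$ follow directly from (A.1). Berndtsson's theorem with $\phi(y,w)=\chi(y+w)+N|w|^2$ shows that $T\chi$ is psh. The required growth bound will follow from (A.2).

Let $\mu$ be the law of $N^{-1/2}\Gamma^{1/2}\mathbf G$. Its relative entropy with respect to $\gamma_N$ is $\mathcal I(\Gamma)$. For $F$ as in (A.1) with $F(0)\ne0$, Jensen's inequality gives

$$\log\int|F(w)|^2e^{-\chi(\sqrt q\,z+w)}\,d\gamma_N(w)\ge\int\log|F|^2\,d\mu-Q_\Gamma\chi(z)-\mathcal I(\Gamma).$$

Since $\mu$ is circular and $\log|F|$ is psh, the integral on the right is at least $\log|F(0)|^2$. This proves (A.2).

Now let $\mathcal B(y)=\sup_F|F(y)|^2/\int|F|^2e^{-\chi}\,d\gamma_N$. The substitution that replaces $F$ by $w\mapsto F(y+w)e^{-N\langle w,y\rangle}$ shows that

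$$e^{T\chi(z)}=\mathcal B(\sqrt q\,z)\,e^{-Nq|z|^2}.$$

The measure $e^{-\chi}\gamma_N$ is circular. The entire functions that are square integrable with respect to it therefore have an orthonormal basis of homogeneous polynomials, with $\dim\mathcal P_k$ members of degree $k$. The function $\mathcal B$ is the sum of their squared moduli. Hence

$$N^n\int e^{T\chi-\chi}\,d\gamma=\int\mathcal B(\sqrt q\,z)e^{-\chi(z)}\,d\gamma_N(z)=\sum_kq^k\dim\mathcal P_k=N^n,$$

which is (A.3). □

PROOF OF PROPOSITION 3.1. Write $\Omega=\{h<1\}$ for a gauge $h$, and put $\varphi=M(h^2-1)_+$ with $M>0$. This function is circular and psh, it vanishes on $\Omega$, and $0\le\varphi\le\Lambda|z|^2$ for some $\Lambda>0$. By homogeneity $\gamma(h=1)=0$, so $\int e^{-\varphi}\,d\gamma\to\gamma(\Omega)$ as $M\to\infty$. Fix $M$ so large that

$$c=-\log\int e^{-\varphi}\,d\gamma>\log(1/p),$$

and fix $\tau>0$ with $c-2\tau>\log(1/p)$.

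*Step 1: A discounted iteration.* For $N\ge2$ and $0<\lambda<1/(2\Lambda)$, define functions in $\mathcal C$ by

$$a_0(z)=\Lambda(|z|^2+2n/\lambda),\qquad(N+\lambda)a_{k+1}=T(Na_k+\varphi).$$

By (A.2) with $\Gamma=I$,

$$T(Na_0+\varphi)\le(N+1)\Lambda(q|z|^2+n/N)+2N\Lambda n/\lambda\le(N+\lambda)a_0.$$

Thus $a_1\le a_0$. Since $T$ preserves order, the sequence $(a_k)$ decreases to a function $a=a_{N,\lambda}\in\mathcal C$ with

(A.4) $$0\le a\le\Lambda(|z|^2+2n/\lambda).$$

Passing to the limit in (A.2) gives, for every $\Gamma$,

(A.5) $$(N+\lambda)a\le Q_\Gamma(Na+\varphi)+\mathcal I(\Gamma).$$

By (A.3), the function $\exp\{(N+\lambda)a_{k+1}-Na_k-\varphi\}$ has $\gamma$-integral one. It is bounded by $e^{\lambda a_0}$, which is $\gamma$-integrable. Dominated convergence yields

(A.6) $$\int e^{\lambda a-\varphi}\,d\gamma=1.$$

*Step 2: Smoothing.* For $s\in(0,1)$, let $Uf(z)=Ef(\sqrt{1-s}\,z+\sqrt s\,\mathbf G)$. The function $\varphi$ vanishes on a neighborhood of $K$ and has at most quadratic growth. We can therefore fix $s$ so small that

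(A.7) $$U\varphi\le\tau\quad\text{on }K.$$

The operator $U$ maps $\mathcal C$ into the smooth members of $\mathcal C$. Put $\Gamma_s=(1-s)\Gamma+sI$. Then $UQ_{\Gamma_s}=Q_\Gamma U$, since both operators average over the circular Gaussian law with mean $\sqrt{q(1-s)}\,z$ and covariance $sI+(1-s)\Gamma/N$. By convexity, $\mathcal I(\Gamma_s)\le\mathcal I(\Gamma)$.

Apply $U$ to (A.5), written with $\Gamma_s$ in place of $\Gamma$. For $b_{N,\lambda}=Ua_{N,\lambda}$ and every $\Gamma$, we obtain

(A.8) $$\lambda b_{N,\lambda}\le N(Q_\Gamma b_{N,\lambda}-b_{N,\lambda})+Q_\Gamma U\varphi+\mathcal I(\Gamma).$$

*Step 3: Small discount.* We claim that $\lambda b_{N,\lambda}\to c$ as $\lambda\to0$, uniformly on $K$ and uniformly in $N$.

Take any sequences $\lambda_j\to0$ and $N_j\ge2$, and put $v_j=\lambda_ja_{N_j,\lambda_j}$. These functions are psh, and $0\le v_j\le\Lambda(\lambda_j|z|^2+2n)$ by (A.4). By the compactness theorem for psh functions [15], a subsequence converges in $L^1_{\mathrm{loc}}$ and almost everywhere to a psh function $v$. This limit is bounded on $\mathbb C^n$ and is therefore constant. Dominated convergence in (A.6) gives $e^v\int e^{-\varphi}\,d\gamma=1$, that is, $v=c$. Another application of dominated convergence shows that $Uv_j\to c$ uniformly on $K$ along the subsequence. The claim follows.

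We may thus fix $\lambda$ such that, for all $N$,

(A.9) $$\lambda b_{N,\lambda}\ge c-\tau\quad\text{on }K.$$

*Step 4: Large $N$.* Differentiating the Gaussian kernel of $U$ and using (A.4), we see that each partial derivative of $b_{N,\lambda}$ is bounded by a multiple of $1+|z|^2$, uniformly in $N$. Along a subsequence, $b_{N,\lambda}$ therefore converges locally uniformly, with all derivatives, to a smooth function $b\in\mathcal C$.

Now use Taylor's formula, the expansion $\sqrt q=1-1/(2N)+O(N^{-2})$ and the circularity of $\mathbf G$. The remainder terms contribute $O(N^{-1/2})$, and along the subsequence

$$N(Q_\Gamma b_{N,\lambda}-b_{N,\lambda})(z)\to\operatorname{tr}(\Gamma H_b(z))-\mathcal Eb(z).$$

Also $Q_\Gamma U\varphi(z)\to U\varphi(z)$. Hence (A.7), (A.8) and (A.9) imply, for $z\in K$ and every $\Gamma$,

$$\operatorname{tr}(\Gamma H_b(z))+\mathcal I(\Gamma)-\mathcal Eb(z)\ge c-2\tau.$$

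For $\Gamma=(I+H_b(z))^{-1}$, the left-hand side equals $\log\rho_b(z)$. Thus $p\rho_b>1$ on $K$.

Finally, $b+\epsilon|z|^2$ is a potential for every $\epsilon>0$. The strict inequality on the compact set $K$ persists when $\epsilon$ is small. □

## APPENDIX B: PROOF OF PROPOSITION 3.2

Let $b$ be a potential and write $H=H_b$. Uniformly for $x$ in a compact set, Taylor's formula reads

(B.1) $$b(x+y)=2\operatorname{Re}g_x(y)+y^*H(x)y+O(|y|^3),$$

where $g_x$ is a holomorphic polynomial of degree at most two with $2g_x(0)=b(x)$.

Three lemmas are needed. The first is the standard lower bound for a Bergman kernel obtained from peak functions, as in [27]. Its short proof is included for completeness.

LEMMA 2. *Let $\mathcal B_N(x)=\sup_F|F(x)|^2/\int|F|^2e^{-Nb}\,dz$. As $N\to\infty$, locally uniformly in $x$,*

$$\mathcal B_N(x)\ge(1-o(1))\,(N/\pi)^n\det H(x)\,e^{Nb(x)}.$$

PROOF. Let $x$ range over a compact set, and let $\epsilon$ be as in Definition 3.1. Choose $r>0$ such that $b(x+y)-2\operatorname{Re}g_x(y)\ge\epsilon|y|^2/2$ for $|y|\le2r$. Let $\zeta$ be a smooth cutoff that equals one on $\{|y|\le r\}$ and is supported in $\{|y|<2r\}$. Put $f(x+y)=\zeta(y)e^{Ng_x(y)}$. Then $|f(x)|^2=e^{Nb(x)}$ and

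$$\int|f|^2e^{-Nb}\,dz=(1+o(1))\frac{\pi^n}{N^n\det H(x)},\qquad\int|\bar\partial f|^2e^{-Nb}\,dz=O(e^{-N\epsilon r^2/2}).$$

As $H\ge\epsilon I$, Hörmander's estimate ([14], Lemma 4.4.1) provides a solution of $\bar\partial u=\bar\partial f$ with

$$\int|u|^2e^{-Nb}\,dz\le\frac2{N\epsilon}\int|\bar\partial f|^2e^{-Nb}\,dz.$$

The function $u(x+y)e^{-Ng_x(y)}$ is holomorphic for $|y|<r$. The mean value inequality on the ball $|y|\le N^{-1/2}$ shows that $|u(x)|^2e^{-Nb(x)}$ is exponentially small. The entire function $F=f-u$ now gives the bound. □

The second lemma estimates the restriction of a function of two variables to the diagonal. It is the source of the determinant in (3.1).

LEMMA 3. *Let $\theta:\mathbb C^n\to[0,1]$ be continuous with compact support, and let $\eta>0$. As $N\to\infty$, uniformly over entire functions $F$ on $\mathbb C^n\times\mathbb C^n$,*

$$\int\theta(x)|F(x,x)|^2e^{-N(|x|^2+b(x))}\frac{\pi^n\det(I+H(x))}{N^n\det H(x)}\,dx\le(1+o(1))\iint(\theta(z)+\eta)|F(z,w)|^2e^{-N(|z|^2+b(w))}\,dz\,dw.$$

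PROOF. Let $x$ range over a closed ball containing the support of $\theta$, and put $R(x)=(I+H(x))^{-1}$. For $|y|\le N^{-2/5}$, set

$$z=x+(I-R(x))y,\qquad w=x-R(x)y.$$

Then $z-w=y$. For large $N$ and fixed $y$, the map $x\mapsto w$ is injective with Jacobian $1+o(1)$, because $R$ is smooth. The same is therefore true of $(x,y)\mapsto(z,w)$.

By (B.1),

$$|z|^2+b(w)=|x|^2+b(x)+2\operatorname{Re}\tilde g_x(y)+y^*S(x)y+O(|y|^3),$$

where $\tilde g_x$ is a holomorphic polynomial vanishing at the origin and

$$S=(I-R)^2+RHR=H(I+H)^{-1}.$$

Note that $N|y|^3\to0$ uniformly. The measure $e^{-Ny^*S(x)y}\,dy$ on $\{|y|\le N^{-2/5}\}$ is circular and has mass

$$(1-o(1))\frac{\pi^n}{N^n\det S(x)}.$$

For fixed $x$, the function $y\mapsto F(z,w)e^{-N\tilde g_x(y)}$ is holomorphic. The sub-mean value inequality for its squared modulus gives

$$|F(x,x)|^2e^{-N(|x|^2+b(x))}\frac{\pi^n}{N^n\det S(x)}\le(1+o(1))\int_{|y|\le N^{-2/5}}|F(z,w)|^2e^{-N(|z|^2+b(w))}\,dy.$$

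Multiply by $\theta(x)$, which is at most $\theta(z)+\eta$ for large $N$. Integrating over $x$ and changing variables proves the lemma. □

The third lemma rests on the following case of a theorem of Haagerup and Thorbjørnsen ([13], Theorem 8.7). *Let $A_1,\ldots,A_k$ be linear maps between two finite-dimensional Hilbert spaces, with $\sum_lA_l^*A_l=cI$ for some $c\ge1$ and $\sum_lA_lA_l^*\le I$. Let $Y_1,\ldots,Y_k$ be independent $m\times m$ matrices with independent centered circular Gaussian entries of variance $1/m$, and put $X=\sum_lA_l\otimes Y_l$. Then, almost surely, the lower limit as $m\to\infty$ of the smallest eigenvalue of $X^*X$ is at least $(\sqrt c-1)^2$.* We also use the classical fact that $\|Y_l\|\to2$ almost surely.

LEMMA 4. *Let $A_1,\ldots,A_k:\mathcal H\to\mathcal H'$ be linear maps between finite-dimensional Hilbert spaces. Suppose that, for some $\delta\in(0,1/2]$,*

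$$\Theta=\sum_lA_l^*A_l\le I,\qquad\sum_lA_lA_l^*\le(1-\delta)I.$$

*Then there exist an integer $m$ and $m\times m$ matrices $Y_1,\ldots,Y_k$ such that every $\xi$ in the kernel of $\sum_lA_l\otimes Y_l$ satisfies*

$$\langle(\Theta\otimes I)\xi,\xi\rangle\le(1-\delta^2/20)\|\xi\|^2.$$

PROOF. Enlarge the target space to $\mathcal H'\oplus\mathcal H\oplus\mathcal H$. Add two maps to the list, namely $((I-\Theta)/2)^{1/2}$ with values in the second summand and the same map with values in the third. For the enlarged list, $\sum A_l^*A_l=I$. The operator $\sum A_lA_l^*$ is block diagonal and is still bounded by $(1-\delta)I$.

Apply the theorem just quoted to the maps $A_l/\sqrt{1-\delta}$, and note that $1-\sqrt{1-\delta}>\delta/2$. For large $m$ we obtain matrices with $\|Y_l\|^2\le5$ such that the enlarged sum $X$ satisfies $\|X\xi\|^2\ge\delta^2\|\xi\|^2/4$ for all $\xi$. If $\xi$ lies in the kernel of the original sum, only the two added terms contribute to $X\xi$. Hence

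$$\frac{\delta^2}4\|\xi\|^2\le\|X\xi\|^2\le5\langle((I-\Theta)\otimes I)\xi,\xi\rangle,$$

as required. □

PROOF OF PROPOSITION 3.2. Choose a continuous function $\theta:\mathbb C^n\to[0,1]$ that equals one on $K$ and has compact support in the open set $\{p\rho_b>1\}$. Choose $\delta\in(0,1/4)$ such that

(B.2) $$1/\rho_b\le p(1-2\delta)\quad\text{on the support of }\theta,$$

and put $\eta=\varepsilon\delta^2/20$.

*Step 1: Multiplication operators.* The weight $e^{-Nb}$ is circular and decays at a Gaussian rate. The entire functions in $L^2(e^{-Nb}dz)$ thus have an orthonormal basis $(e_\alpha)$ of homogeneous polynomials. Write $|\alpha|$ for the degree of $e_\alpha$. Then

$$\sum_\alpha q^{|\alpha|}|e_\alpha(x)|^2=\mathcal B_N(\sqrt q\,x),$$

and the series converges locally uniformly. Moreover, $Nb(\sqrt q\,x)=Nb(x)-\mathcal Eb(x)+o(1)$ locally uniformly. By Lemma 2, we can choose an integer $J=J(N)\ge1$ such that the positive function

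$$\sigma=\sum_{|\alpha|\le J}q^{|\alpha|}|e_\alpha|^2$$

satisfies $\sigma\ge(1-o(1))(N/\pi)^n\det H\;e^{Nb-\mathcal Eb}$ on the support of $\theta$. In view of (3.1) and (B.2), on that set we have

(B.3) $$\frac1\sigma\le(1+o(1))\,p(1-2\delta)\,e^{-Nb}\,\frac{\pi^n\det(I+H)}{N^n\det H}.$$

From now on, $\alpha$ ranges over the indices with $|\alpha|\le J$. Define two Hilbert norms on polynomials by

$$\|f\|_0^2=\int(\theta+\eta)|f|^2\,d\gamma_N,\qquad\|f\|_1^2=\int\frac\theta\sigma\,|f|^2\,d\gamma_N.$$

Given polynomials $f_\alpha$, let $F(z,w)=\sum_\alpha f_\alpha(z)e_\alpha(w)$. By orthonormality,

$$\int|F(z,w)|^2e^{-Nb(w)}\,dw=\sum_\alpha|f_\alpha(z)|^2.$$

Combining (B.3) with Lemma 3, we conclude that for all sufficiently large $N$ and all choices of the $f_\alpha$,

(B.4) $$\Big\|\sum_\alpha e_\alpha f_\alpha\Big\|_1^2\le p(1-\delta)\sum_\alpha\|f_\alpha\|_0^2.$$

Fix such an $N$, and fix an integer $L\ge J/\varepsilon$.

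Now let $D$ be given. Let $\mathcal H_0$ be the space of polynomials of degree at most $D$ with the norm $\|\cdot\|_0$. Let $\mathcal H_1$ be the space of polynomials of degree at most $D+J$ with the norm $\|\cdot\|_1$. Denote by $M_\alpha:\mathcal H_0\to\mathcal H_1$ the operator of multiplication by $e_\alpha$. Inequality (B.4) says that

(B.5) $$\sum_\alpha M_\alpha M_\alpha^*\le p(1-\delta)I.$$

By the definition of $\sigma$, the operator $\Theta_0=\sum_\alpha q^{|\alpha|}M_\alpha^*M_\alpha$ satisfies

(B.6) $$\langle\Theta_0f,f\rangle_0=\int\theta|f|^2\,d\gamma_N\le\|f\|_0^2.$$

*Step 2: Multiplicities.* As $p$ and $q$ are rational, there is a positive integer $r$ such that all the numbers

$$r_j=rq^j\quad(0\le j<L),\qquad r_j'=prq^j\quad(0\le j<L+J)$$

are integers. Let $W$ and $W'$ be graded spaces with $\dim W_j=r_j$ and $\dim W'_j=r'_j$ in these ranges, and with no other components. Then $[W]=Lr$ and $[W']=(L+J)pr$, so that $[W']\le(p+\varepsilon)[W]$.

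Fix orthonormal bases of all the $W_j$ and $W'_j$. Let $l$ run over the quadruples consisting of an index $\alpha$, an integer $j$ with $0\le j<L$, a basis vector $v$ of $W_j$ and a basis vector $v'$ of $W'_{j+|\alpha|}$. For such a quadruple, define $A_l:\mathcal H_0\otimes W\to\mathcal H_1\otimes W'$ by

$$A_l=\Big(\frac{q^{|\alpha|}}{r'_{j+|\alpha|}}\Big)^{1/2}M_\alpha\otimes v'v^*.$$

Summing first over $v'$ gives

$$\sum_lA_l^*A_l=\Theta_0\otimes I\le I.$$

The operator $\sum_lA_lA_l^*$ is block diagonal with respect to the grading of $W'$. On $\mathcal H_1\otimes W'_k$ it equals

$$\sum_{\alpha:\,0\le k-|\alpha|<L}\frac{q^{|\alpha|}r_{k-|\alpha|}}{r'_k}\,M_\alpha M_\alpha^*\otimes I=\frac1p\sum_{\alpha:\,0\le k-|\alpha|<L}M_\alpha M_\alpha^*\otimes I,$$

which is at most $(1-\delta)I$ by (B.5).

*Step 3: The matrix polynomial.* Lemma 4 now supplies $m\times m$ matrices $Y_l$. Put $V=W\otimes\mathbb C^m$ and $V'=W'\otimes\mathbb C^m$, with the gradings inherited from $W$ and $W'$. Then $V$ has height less than $L$, and (i) holds. The operator $\sum_lA_l\otimes Y_l$ is multiplication by the graded matrix polynomial

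$$B(z)=\sum_l\Big(\frac{q^{|\alpha|}}{r'_{j+|\alpha|}}\Big)^{1/2}e_\alpha(z)\;v'v^*\otimes Y_l.$$

Let $\xi$ be a $V$-valued polynomial of degree at most $D$ with $B\xi\equiv0$. By Lemma 4 and (B.6),

$$\int\theta|\xi|^2\,d\gamma_N\le\Big(1-\frac{\delta^2}{20}\Big)\int(\theta+\eta)|\xi|^2\,d\gamma_N.$$

Rearranging, and recalling that $\theta=1$ on $K$ and $\eta=\varepsilon\delta^2/20$, we get

$$\int_K|\xi|^2\,d\gamma_N\le\frac{20\eta}{\delta^2}\int|\xi|^2\,d\gamma_N=\varepsilon\int|\xi|^2\,d\gamma_N.$$

This is (ii). □
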